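# An Exact Boundedness Condition for Regularized Matrix-Splitting Methods for Symmetric Copositive Linear Second-Order Cone Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study regularized matrix-splitting methods for linear second-order cone complementarity problems with a symmetric copositive matrix. The splittings are bounded and uniformly regular but may change at each step, and the regularization parameters tend to zero monotonically at an arbitrary rate. Wang and Lin proved that their parallel method has bounded iterates when the associated quadratic function is coercive on the cone. We obtain three results: (i) A weaker condition on the data is necessary and sufficient for all methods in this class to have bounded iterates. Under it, the norms of the iterates converge, all accumulation points are solutions, and the whole sequence converges if the parameters are summable. (ii) For a single second-order cone, or a polyhedral product of such cones, the condition holds exactly when the quadratic function attains its minimum. The whole sequence then converges without any summability assumption. (iii) For every other product of second-order cones, attainment of the minimum does not prevent divergence, even for the parallel method.

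**Key words:** *second-order cone complementarity problem, matrix-splitting, regularization, copositive matrix, Łojasiewicz inequality at infinity*

**Mathematics Subject Classification:** *90C33, 65F10, 90C26*

## 1 Introduction

This paper concerns the linear second-order cone complementarity problem (LSOCCP)

$$
\text{find } z\in\mathbb R^n \text{ such that}\quad z\in\mathcal K,\quad Mz+q\in\mathcal K,\quad z^T(Mz+q)=0, \tag{1.1}
$$

where $\mathcal K=\mathcal K^{n_1}\times\cdots\times\mathcal K^{n_m}$ and $\mathcal K^l=\{(x_1,x_2)\in\mathbb R\times\mathbb R^{l-1}: x_1\ge\|x_2\|\}$. The cone $\mathcal K$ is self-dual, and it is polyhedral exactly when all $n_i\le2$. Our standing assumption is that $M$ is symmetric and $\mathcal K$-copositive, that is, $z^TMz\ge0$ on $\mathcal K$. Solvability is not assumed. The solutions of (1.1) are the stationary points of the generally nonconvex problem

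$$
\min\ f(z):=\tfrac12z^TMz+q^Tz\quad\text{s.t.}\quad z\in\mathcal K. \tag{1.2}
$$

Matrix-splitting methods are well understood on polyhedra. Luo and Tseng [10] proved that the unregularized method with a fixed regular splitting converges there whenever $f$ is bounded below. For second-order cones, Hayashi et al. [7] proved boundedness and subsequential convergence for strictly $\mathcal K$-copositive $M$, and Zhang and Yang [15] proved linear convergence for positive definite $M$. Wang and Lin [14] introduced a parallel method with a vanishing regularization parameter. Their main result [14, Theorem 3.2] states that its iterates are bounded, with all accumulation points solving (1.1), provided that

$$
0\ne z\in\mathcal K,\quad Mz\in\mathcal K,\quad z^TMz=0\quad\Longrightarrow\quad q^Tz>0. \tag{1.3}
$$

This condition means that $f$ is coercive on $\mathcal K$.

Two general theories also apply. If $M$ is positive semidefinite, the parallel method is a Halpern iteration for an averaged map, so results such as [12] allow (1.3) to be replaced by solvability. That argument needs nonexpansiveness, which is generally lost when $M$ is indefinite. In the nonconvex case, Łojasiewicz inequalities give convergence of descent sequences [1], and recently of methods with a vanishing smoothing parameter [13]. These results assume bounded iterates or a compact feasible set, so they do not help to remove (1.3).

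In this paper, we determine what can replace (1.3) for a copositive matrix. We work with a class of methods that contains the parallel method and all fixed regular splittings.

- We give a condition (H), strictly weaker than (1.3), that is necessary and sufficient for all methods in the class to have bounded iterates (Theorem 3.4). The necessity proof uses splittings that vary with the step.
- If $m=1$ or $\mathcal K$ is polyhedral, (H) holds if and only if (1.2) has an optimal solution. It is then also necessary for each fixed splitting, and it gives convergence of the whole sequence however slowly or irregularly the parameters decrease to zero (Theorem 4.4).
- On every other cone $\mathcal K$, there are data for which (1.2) has an optimal solution and yet the parallel method diverges (Theorem 5.2).

Section 2 describes the methods. Section 3 proves the boundedness theorem. Section 4 verifies (H) in several cases and treats single and polyhedral cones. Section 5 contains the examples.

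## 2 Regularized Matrix-Splitting Methods for Symmetric LSOCCP

A pair $(B,C)$ with $M=B+C$ is a *splitting* of $M$. It is *regular* if $B-C$ is positive definite. Neither matrix needs to be symmetric.

**Algorithm 2.1.**

**S0.** Take $z^0\in\mathcal K$ and a nonincreasing sequence $\delta_k\ge0$ with $\delta_k\to0$. Take splittings $(B_k,C_k)$ of $M$ such that, for some $\sigma,\kappa>0$,

$$
d^T(B_k-C_k)d\ge2\sigma\|d\|^2,\qquad \|C_k\|\le\kappa\qquad(d\in\mathbb R^n,\ k\ge0). \tag{2.1}
$$

**S1.** For $k=0,1,\dots$, let $z^{k+1}$ be any solution $z$ of

$$
z\in\mathcal K,\qquad w:=(B_k+\delta_kI)z+C_kz^k+q\in\mathcal K,\qquad z^Tw=0. \tag{2.2}
$$

We call any sequence $\{z^k\}$ obtained in this way a *run*. The parallel method [14, Algorithm 3.1] is the case $B_k=\lambda I$ with $\lambda>\lambda_{\max}(M)/2$ and $\delta_k$ strictly decreasing to zero. The basic method of [7] has a fixed splitting and $\delta_k=0$.

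Problem (2.2) is always solvable. Indeed, $2B_k=M+(B_k-C_k)$ gives $z^TB_kz\ge\sigma\|z\|^2$ on $\mathcal K$. The variational inequality associated with (2.2) has a solution on the compact convex set $\{z\in\mathcal K:\|z\|\le t\}$. Testing it with $0$ gives $\|z\|\le\|C_kz^k+q\|/\sigma$, so the norm constraint is inactive for large $t$.

We write

$$
f_\delta(z):=f(z)+\tfrac\delta2\|z\|^2,\quad E_k:=f_{\delta_k}(z^k),\quad d^k:=z^{k+1}-z^k,\quad v^{k+1}:=C_kd^k-\delta_kz^{k+1},
$$

and introduce the closed set

$$
\mathcal G:=\{(z,v):\ z\in\mathcal K,\ \ Mz+q-v\in\mathcal K,\ \ z^T(Mz+q-v)=0\}.
$$

Thus $(z,v)\in\mathcal G$ means that $z$ solves (1.1) with $q-v$ in place of $q$. On $\mathcal G$ we have

$$
z^Tv=z^TMz+q^Tz=f(z)+\tfrac12z^TMz. \tag{2.3}
$$

The following descent estimate is standard; compare [14, Lemma 3.1].

**Lemma 2.1.** *Every run satisfies $(z^{k+1},v^{k+1})\in\mathcal G$ and*

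$$
f_{\delta_k}(z^{k+1})+\sigma\|d^k\|^2\le f_{\delta_k}(z^k). \tag{2.4}
$$

*In particular, $E_{k+1}+\sigma\|d^k\|^2\le E_k$. Any accumulation point $\bar z$ solves (1.1) and satisfies $f(\bar z)=\lim E_k$.*

*Proof.* The vector $w$ in (2.2) equals $Mz^{k+1}+q-v^{k+1}$, which proves the first assertion. Since $\nabla f_{\delta_k}(z^{k+1})=w+C_kd^k$ and $w^Tz^{k+1}=0$, expansion at $z^{k+1}$ gives

$$
f_{\delta_k}(z^k)-f_{\delta_k}(z^{k+1})=w^Tz^k+\tfrac12(d^k)^T(B_k-C_k+\delta_kI)d^k\ge\sigma\|d^k\|^2.
$$

If $z^{k_j}\to\bar z$, the monotone sequence $E_k$ tends to $f(\bar z)$. Hence $d^k\to0$ and $v^{k_j}\to0$, so $(\bar z,0)\in\mathcal G$. □

Condition (1.3) is equivalent to coercivity of $f$ on $\mathcal K$. If a vector violates (1.3), then $f\le0$ on its ray. Conversely, suppose that $z^j\in\mathcal K$, $\|z^j\|\to\infty$, and $f(z^j)$ is bounded above. By copositivity, any accumulation point $u$ of $z^j/\|z^j\|$ satisfies $u^TMu=0$ and $q^Tu\le0$. Since $u$ minimizes $z^TMz$ on $\mathcal K$, we also have $Mu\in\mathcal K$, so (1.3) fails.

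## 3 A Necessary and Sufficient Condition for Boundedness

We call a sequence $(z^j,v^j)\in\mathcal G$ *escaping* if $\|z^j\|\to\infty$ and, for some $\varepsilon>0$,

$$
(z^j)^Tv^j<-\varepsilon\|z^j\|\,\|v^j\|\quad\text{for all }j. \tag{3.1}
$$

Our condition is the following.

> **(H)** There is no escaping sequence.

It involves only $M$, $q$ and $\mathcal K$. Escaping sequences in which $v^j$ is a negative multiple of $z^j$ are the exceptional families used in existence theory by Smith [11] and Isac et al. [8]. Condition (H) also excludes sequences whose angle is only uniformly obtuse.

**Lemma 3.1.** *Under* (H), *problem (1.2) has an optimal solution.*

*Proof.* For $\delta>0$, the function $f_\delta$ is coercive on $\mathcal K$. A minimizer $z_\delta$ satisfies $(z_\delta,-\delta z_\delta)\in\mathcal G$. By (H), these minimizers are bounded. Any accumulation point as $\delta\to0$ minimizes $f$ on $\mathcal K$. □

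The set $\mathcal G$ is semialgebraic. We use the following standard facts [2, 5].

- Sets defined from semialgebraic sets by first-order formulas are semialgebraic. Semialgebraic subsets of $\mathbb R$ are finite unions of points and intervals.
- A semialgebraic family of nonempty sets has a semialgebraic selection.
- A semialgebraic function of one variable is piecewise $C^1$. Near $0^+$ and near $+\infty$ it is given by a convergent Puiseux series, which can be differentiated termwise.

If $(z(t),v(t))\in\mathcal G$ on an open interval and $z$ is differentiable, then

$$
\frac{d}{dt}f(z(t))=v(t)^Tz'(t). \tag{3.2}
$$

Indeed, put $w=Mz(t)+q-v(t)$. The nonnegative function $s\mapsto w^Tz(s)$ vanishes at $s=t$, so $w^Tz'(t)=0$.

Part (a) of the next lemma is the usual nonsmooth Łojasiewicz inequality [3], and the proof follows Kurdyka's use of curves of nearly minimal slope [9]. D'Acunto and Grandjean [4] studied inequalities with the weight $\|z\|$ for smooth semialgebraic functions, and used an exponent below one to control the gradient flow at infinity. Part (b) shows that (H) provides such an exponent above each level.

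**Lemma 3.2.** *Let $c\in\mathbb R$, and suppose that either*

(a) *$\mathcal T=\{(z,v)\in\mathcal G: f(z)<c,\ \|z\|\le\rho\}$ for some $\rho>0$, or*

(b) *$\mathcal T=\{(z,v)\in\mathcal G: f(z)>c\}$ and* (H) *holds.*

*Then there are $\eta>0$ and $\theta\in(0,1)$ such that*

$$
(1+\|z\|)\|v\|\ge|f(z)-c|^\theta\quad\text{whenever }(z,v)\in\mathcal T\text{ and }|f(z)-c|<\eta.
$$

*Proof.* Let $\mathcal T_t=\{(z,v)\in\mathcal T:|f(z)-c|=t\}$. This set is either empty for all small $t>0$ or nonempty for all small $t>0$. Only the second case needs proof. Let $\phi(t)$ be the infimum of $(1+\|z\|)\|v\|$ on $\mathcal T_t$. Select a semialgebraic curve $(z(t),v(t))\in\mathcal T_t$ with

$$
(1+\|z(t)\|)\|v(t)\|\le\phi(t)+t.
$$

By (3.2), for small $t$ the number $v(t)^Tz'(t)$ equals $-1$ in case (a) and $1$ in case (b). In particular, $v(t)\neq0$.

If $z(t)$ is bounded as $t\downarrow0$, its expansion gives $\|z'(t)\|=O(t^{\alpha-1})$ for some $\alpha\in(0,1)$. Hence $\|v(t)\|\ge at^{1-\alpha}$ for some $a>0$.

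Otherwise we are in case (b), and $z(t)=t^{-\ell}(u+O(t^\alpha))$ with $\ell>0$, $u\ne0$ and $\alpha\in(0,1)$. Termwise differentiation gives

$$
tz'(t)=-\ell z(t)+O(t^\alpha\|z(t)\|).
$$

By (H), the semialgebraic function $\max\{0,-z(t)^Tv(t)\}/(\|z(t)\|\|v(t)\|)$ tends to zero. After decreasing $\alpha$, we may assume that it is $O(t^\alpha)$. Therefore

$$
t=v(t)^T\big(tz'(t)\big)\le O(t^\alpha)\,\|z(t)\|\|v(t)\|.
$$

In both situations, $\phi(t)+t\ge at^{1-\alpha}$ for some $a>0$. For any $\theta\in(1-\alpha,1)$, it follows that $\phi(t)\ge t^\theta$ for small $t$. □

The values $f(z^k)$ need not decrease, and they may lie below the limiting level, where no global inequality is available. The next lemma handles this with a Lyapunov function in which $\delta_k$ is replaced by an adaptive weight.

**Lemma 3.3.** *Under* (H), *for every run the sequence $\|z^k\|$ has a finite limit, and*

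$$
\sum_{k:\ \|d^k\|\ge\varepsilon\delta_k}\|d^k\|<\infty\qquad\text{for every }\varepsilon>0. \tag{3.3}
$$

*Proof.* By Lemmas 2.1 and 3.1, $E_k$ decreases to a finite limit $c$, and $d^k\to0$. If some $E_k=c$, the run is eventually constant. We therefore assume that $E_k>c$ for all $k$. Put

$$
r_k=f(z^k)-c,\qquad g_k=\tfrac12\|z^k\|^2,\qquad \underline g_k=\inf_{j\ge k}g_j.
$$

Then (2.4) reads

$$
r_{k+1}-r_k+\delta_k(g_{k+1}-g_k)\le-\sigma\|d^k\|^2. \tag{3.4}
$$

It implies $E_j-E_{j+1}\ge(\delta_j-\delta_{j+1})g_{j+1}$. Summing over $j\ge k$ gives

$$
r_k+\delta_kg_k=E_k-c\ge\delta_k\underline g_k. \tag{3.5}
$$

Consequently, $\liminf\delta_kg_k=0$. This is clear if $g_k$ has a bounded subsequence. Otherwise $g_k\to\infty$, so $g_k=\underline g_k$ for infinitely many $k$, and (3.5) applies.

*Step 1: the Lyapunov function.* Take $\eta,\theta$ from Lemma 3.2(b), and set

$$
\gamma=1/\theta-1>0,\qquad \beta=\min\{1/4,\ \sigma/(16\kappa)\}.
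$$

For an index $k_0$ to be chosen, define

$$
R=4\max\{1,\|z^{k_0}\|\},\qquad b=\beta/R^2,\qquad \omega_k=\max\{\delta_k,\ b(r_k)_+^\theta\},
$$

where $r_+=\max\{r,0\}$. We have $\omega_k>0$ because $E_k>c$, and $\omega_k\to0$ because $r_k\le E_k-c$. Moreover,

$$
r_k\le(\omega_k/b)^{1+\gamma}. \tag{3.6}
$$

Let

$$
V_k=g_k+\frac{r_k}{\omega_k},\qquad W_k=V_k+\frac{R^2}{\sigma}\omega_k+\frac{\omega_k^\gamma}{\gamma b^{1+\gamma}}.
$$

Write $\xi=\omega_{k_0}/b=\max\{\delta_{k_0}R^2/\beta,\ (r_{k_0})_+^\theta\}$. By (3.6) and $b\le1$,

$$
\frac{W_{k_0}}{R^2}\le\frac1{32}+\frac{\xi}{\sigma}+\Big(1+\frac1\gamma\Big)\frac{\xi^\gamma}{\beta}.
$$

Since $\liminf\delta_kg_k=0$, the number $\xi$ tends to zero along a subsequence of choices of $k_0$. We can thus fix $k_0$ so that $W_{k_0}\le R^2/8$, and so that $E_k-c<\eta$ and $\|d^k\|\le1$ for all $k\ge k_0$.

*Step 2: decrease.* Put $\Delta_k=\omega_k-\omega_{k+1}$. We claim that, for all $k\ge k_0$,

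$$
\Delta_k\ge0,\qquad \omega_k-\delta_k\le\Delta_k+\frac{\sigma}{4R}\|d^k\|, \tag{3.7}
$$

$$
W_{k+1}\le W_k-\frac\sigma2\frac{\|d^k\|^2}{\omega_k}. \tag{3.8}
$$

By induction, it suffices to prove these inequalities at an index $k\ge k_0$ with $W_k\le R^2/8$.

If $r_k>0$, then $g_k\le V_k\le R^2/8$. If $r_k\le0<r_{k+1}$, then $\omega_k=\delta_k$, and (3.4) gives

$$
g_{k+1}\le g_{k+1}+r_{k+1}/\delta_k\le V_k\le R^2/8.
$$

In either case, one of $z^k,z^{k+1}$ has norm at most $R/2$. Since $\|d^k\|\le1\le R/2$, we obtain

$$
\max\{r_k,r_{k+1}\}>0\ \Longrightarrow\ \|z^k\|,\|z^{k+1}\|\le R\ \text{ and }\ |g_{k+1}-g_k|\le R\|d^k\|. \tag{3.9}
$$

If $r_{k+1}>0$, Lemma 3.2(b) now yields

$$
br_{k+1}^\theta\le2Rb\big(\kappa\|d^k\|+\delta_kR\big)\le\frac{\sigma}{8R}\|d^k\|+\frac{\delta_k}2.
$$

Hence, whatever the sign of $r_{k+1}$,

$$
\omega_{k+1}\le\max\Big\{\delta_k,\ \frac{\sigma}{4R}\|d^k\|\Big\}.
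$$

This proves the second inequality in (3.7). The first is clear if $\omega_{k+1}\le\delta_k$. Otherwise $r_{k+1}>0$ and $\delta_k<\sigma\|d^k\|/(4R)$. Then (3.4) and (3.9) give $r_{k+1}\le r_k$, so $\omega_{k+1}=br_{k+1}^\theta\le\omega_k$.

Next we have

$$
(\omega_k-\delta_k)(g_{k+1}-g_k)\le R\Delta_k\|d^k\|+\frac\sigma4\|d^k\|^2\le\frac\sigma2\|d^k\|^2+\frac{R^2}{\sigma}\Delta_k^2.
$$

The first inequality is trivial if $\omega_k=\delta_k$. Otherwise $r_k>0$, and it follows from (3.7) and (3.9). Adding (3.4), dividing by $\omega_k$ and using $\Delta_k\le\omega_k$, we get

$$
g_{k+1}-g_k+\frac{r_{k+1}-r_k}{\omega_k}\le-\frac\sigma2\frac{\|d^k\|^2}{\omega_k}+\frac{R^2}\sigma\Delta_k.
$$

Also, by (3.6),

$$
r_{k+1}\Big(\frac1{\omega_{k+1}}-\frac1{\omega_k}\Big)\le\int_{\omega_{k+1}}^{\omega_k}\Big(\frac sb\Big)^{1+\gamma}\frac{ds}{s^2}=\frac{\omega_k^\gamma-\omega_{k+1}^\gamma}{\gamma b^{1+\gamma}}.
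$$

The left sides of the last two displays add up to $V_{k+1}-V_k$. This proves (3.8).

*Step 3: convergence of the norms.* We have $V_k\ge\underline g_k\ge0$. This is immediate if $r_k\ge0$. If $r_k<0$, it follows from $\omega_k=\delta_k$ and (3.5). By (3.8) and $\omega_k\to0$, the sequence $V_k$ therefore has a finite limit $V_\infty\ge\liminf g_k$, and

$$
\sum_{k\ge k_0}\|d^k\|^2/\omega_k<\infty. \tag{3.10}
$$

Let $h_k=g_k-V_k=-r_k/\omega_k$. We have just shown that $\liminf h_k\le0$, and (3.6) gives $\liminf h_k\ge0$.

Suppose that $\limsup h_k>\varepsilon>0$. Then $h_k>\varepsilon\ge h_{k+1}$ for infinitely many $k$, and we restrict attention to these indices. Since $g_{k+1}\le V_{k+1}+\varepsilon$, the points $z^{k+1}$ and $z^k$ are bounded. Since $r_k<0$, we have $\omega_k=\delta_k>0$, and

$$
r_k<-\varepsilon\delta_k\le-\varepsilon\omega_{k+1}\le r_{k+1}.
$$

By (3.4), $\sigma\|d^k\|^2+(r_{k+1}-r_k)=O(\delta_k\|d^k\|)$, where both terms on the left are nonnegative. Thus $\|d^k\|=O(\delta_k)$ and $r_{k+1}-r_k=O(\delta_k^2)$. It follows that

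$$
r_{k+1}=-\varepsilon\delta_k+O(\delta_k^2),\qquad \|v^{k+1}\|=O(\delta_k).
$$

Lemma 3.2(a) then gives $\delta_k^{\theta'}=O(\delta_k)$ for some $\theta'<1$, which is impossible. Hence $h_k\to0$ and $g_k\to V_\infty$.

*Step 4: proof of (3.3).* Let $k\ge k_0$ and $\|d^k\|\ge\varepsilon\delta_k$. By (3.7), $\omega_k\le\Delta_k+L\|d^k\|$ with $L=1/\varepsilon+\sigma/(4R)$. Therefore

$$
\|d^k\|\le\frac{\Delta_k\|d^k\|+L\|d^k\|^2}{\omega_k}\le\Delta_k+(L+1)\frac{\|d^k\|^2}{\omega_k}.
$$

The right side is summable by (3.10). □

We can now prove the main theorem.

**Theorem 3.4.** *Let $M$ be symmetric and $\mathcal K$-copositive. All runs of Algorithm 2.1 are bounded if and only if* (H) *holds. More precisely:*

(i) *Under* (H), *every run is bounded, its accumulation points solve (1.1), and both $\|z^k\|$ and $f(z^k)$ converge. If also $\sum\delta_k<\infty$, then $\sum\|d^k\|<\infty$ and the run converges.*

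(ii) *If* (H) *fails, there is a run with $\|z^k\|\to\infty$ in which the matrices $B_k$ are symmetric positive definite and converge. Its parameters $\delta_k$ may be taken identically zero or strictly decreasing.*

*Proof.* Part (i) follows from Lemmas 2.1 and 3.3, with $\varepsilon=1$ in (3.3).

For (ii), take $\varepsilon$ from an escaping sequence. For all large $t$, we can select semialgebraically $(z(t),v(t))\in\mathcal G$ with

$$
\|z(t)\|=t,\qquad z(t)^Tv(t)<-\varepsilon t\,\nu(t),\qquad\text{where }\nu(t):=\|v(t)\|.
$$

The function $\nu$ is positive, and $\nu\le\|q\|/\varepsilon$ by (2.3) and copositivity. The curve is $C^1$ on some interval $[t_0,\infty)$. Its expansion at infinity gives unit vectors $u,p$ with

$$
z(t)/t\to u,\qquad z'(t)\to u,\qquad -v(t)/\nu(t)\to p,\qquad p^Tu\ge\varepsilon.
$$

For vectors $x,y$ with $y^Tx>0$, consider the BFGS update of the identity,

$$
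S(x,y)=I-\frac{xx^T}{\|x\|^2}+\frac{yy^T}{y^Tx}.
$$

It is symmetric positive definite and satisfies $S(x,y)x=y$. Fix $\tau>0$ so small that $M+S(u,p)/\tau$ is positive definite.

Since $\nu$ is continuous, positive and bounded, the intermediate value theorem gives $t_{k+1}>t_k$ with

$$
t_{k+1}=t_k+\tau\nu(t_{k+1}).
$$

A finite limit of $t_k$ would be a zero of $\nu$, so $t_k\to\infty$. Put $z^k=z(t_k)$. Choose any nonincreasing $\delta_k\ge0$ with $\delta_kt_{k+1}/\nu(t_{k+1})\to0$. Then $\delta_k\to0$, and

$$
u^k:=\frac{z^{k+1}-z^k}{t_{k+1}-t_k}\to u,\qquad p^k:=-\frac{v(t_{k+1})+\delta_kz^{k+1}}{\nu(t_{k+1})}\to p.
$$

For large $k$, define $C_k=-S(u^k,p^k)/\tau$ and $B_k=M-C_k$. Both $B_k$ and $B_k-C_k$ converge to positive definite matrices. After discarding finitely many indices, (2.1) holds and every $B_k$ is positive definite. Finally, $C_kd^k=v(t_{k+1})+\delta_kz^{k+1}$, so

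$$
(B_k+\delta_kI)z^{k+1}+C_kz^k+q=Mz^{k+1}+q-v(t_{k+1}).
$$

Thus $z^{k+1}$ solves (2.2), and $\{z^k\}$ is the required run. □

## 4 Verifying the Condition and Convergence of the Whole Sequence

We first check that Theorem 3.4 contains the theorem of Wang and Lin. Condition (b) below is a classical existence condition; see [6, Proposition 2.2.3]. It holds when $M$ is positive semidefinite and $\bar z$ solves (1.1).

**Proposition 4.1.** *Each of the following implies* (H):

(a) *condition (1.3);*

(b) *there is $\bar z\in\mathcal K$ such that $(z-\bar z)^T(Mz+q)\ge0$ for all $z\in\mathcal K$ of sufficiently large norm.*

*Proof.* Let $(z,v)\in\mathcal G$ with $\|z\|$ large. Under (a), coercivity and (2.3) give $z^Tv\ge f(z)>0$. Under (b),

$$
(z-\bar z)^Tv=(z-\bar z)^T(Mz+q)+\bar z^T(Mz+q-v)\ge0,
$$

so $z^Tv\ge-\|\bar z\|\|v\|$. Either inequality excludes an escaping sequence. □

For single and polyhedral cones we use two descriptions of $\mathcal G$. First, suppose that $z$ lies in the relative interior of a face $\mathcal F$ of $\mathcal K$, and let $P_{\mathcal F}$ be the orthogonal projector onto the span of $\mathcal F$. Every vector of $\mathcal K$ orthogonal to $z$ is orthogonal to $\mathcal F$. Hence $(z,v)\in\mathcal G$ implies

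$$
P_{\mathcal F}v=M_{\mathcal F}z+P_{\mathcal F}q,\qquad M_{\mathcal F}:=P_{\mathcal F}MP_{\mathcal F}. \tag{4.1}
$$

Second, suppose that $m=1$. Let $e=(1,0,\dots,0)^T$ and $J=2ee^T-I$, so that $J\mathcal K=\mathcal K$. If $(z,v)\in\mathcal G$ and $z\ne0$, there is $\mu\ge0$ with

$$
v=Mz+q-\mu Jz,\qquad \mu\,z^TJz=0. \tag{4.2}
$$

Below, $A^+$ denotes the Moore–Penrose inverse of $A$.

**Lemma 4.2.** *Suppose that $m=1$ or $\mathcal K$ is polyhedral. If (1.2) has an optimal solution $z^*$, then* (H) *holds.*

*Proof.* Suppose that $(z^j,v^j)$ is escaping. We pass to subsequences freely, and assume that $z^j/\|z^j\|\to u$. By (3.1),

$$
(z^j)^Tv^j/\|v^j\|\to-\infty,\qquad u^Tv^j<0\ \text{ for large }j. \tag{4.3}
$$

In (2.3), the left side is negative, $f(z^j)\ge f(z^*)$, and $(z^j)^TMz^j\ge0$. Hence $(z^j)^Tv^j$, $(z^j)^TMz^j$ and $q^Tz^j$ are all bounded. It follows that $q^Tu=0$ and, by (3.1), that $v^j\to0$.

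Suppose first that all $z^j$ lie in the relative interior of one face $\mathcal F$. Since $v^j\to0$, (4.1) shows that $P_{\mathcal F}q$ lies in the range of $M_{\mathcal F}$, and then so does $P_{\mathcal F}v^j$. Therefore

$$
(z^j)^Tv^j=(M_{\mathcal F}z^j)^TM_{\mathcal F}^+P_{\mathcal F}v^j=(P_{\mathcal F}v^j-P_{\mathcal F}q)^TM_{\mathcal F}^+P_{\mathcal F}v^j=O(\|v^j\|),
$$

contrary to (4.3). This settles the polyhedral case, and also the case where $m=1$ and infinitely many $z^j$ are interior points.

It remains to treat $m=1$ with all $z^j$ on the boundary. The multipliers $\mu_j$ in (4.2) are bounded, so we may assume that $\mu_j\to\mu$. With $A=M-\mu J$, division of (4.2) by $\|z^j\|$ gives $Au=0$. Define

$$
\psi(z)=\tfrac12z^TAz+q^Tz=f(z)-\tfrac\mu2z^TJz.
$$

This function is invariant under translation along $u$. It satisfies $\psi\le f$ on $\mathcal K$, with equality on the boundary.

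We show that $\psi$ is convex. Let $u^TJz>0$. Since $u^TJu=0$, there is $t\in\mathbb R$ such that $z'=z+tu$ satisfies $(z')^TJz'=0$. As $(Ju)^Tz'>0$, the point $z'$ lies on the boundary of $\mathcal K$ rather than that of $-\mathcal K$. Hence $\psi(z)=f(z')\ge f(z^*)$. Thus the quadratic $\psi$ is bounded below on an open half-space, which forces $A$ to be positive semidefinite.

Now $v^j=\nabla\psi(z^j)-(\mu_j-\mu)Jz^j$, so $u^Tv^j=-(\mu_j-\mu)u^TJz^j$. Since $u^TJz^j\ge0$, (4.3) gives $\mu_j>\mu$ for large $j$. By convexity,

$$
\begin{aligned}
(z^j-z^*)^Tv^j&=\nabla\psi(z^j)^T(z^j-z^*)+(\mu_j-\mu)(z^*)^TJz^j\\
&\ge\psi(z^j)-\psi(z^*)\ge f(z^j)-f(z^*)\ge0.
\end{aligned}
$$

Thus $(z^j)^Tv^j\ge-\|z^*\|\|v^j\|$, again contrary to (4.3). □

The next lemma restricts the accumulation points of a nonconvergent run.

**Lemma 4.3.** *Assume* (H), *and let $\bar z$ be an accumulation point of a run that does not converge. Then, along some subsequence,*

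$$
z^{k+1}\to\bar z,\qquad\delta_k>0,\qquad d^k/\delta_k\to0,\qquad v^{k+1}/\delta_k\to-\bar z.
$$

*Proof.* The last limit follows from the other three assertions. If no subsequence satisfies those, there is $\varepsilon>0$ such that $\|d^k\|\ge\varepsilon\delta_k$ for all large $k$ with $\|z^{k+1}-\bar z\|\le\varepsilon$. By (3.3), the steps ending in this ball have finite total length.

After decreasing $\varepsilon$, we may assume that the run is outside the ball infinitely often. It also comes within $\varepsilon/2$ of $\bar z$ infinitely often. Each such return contributes at least $\varepsilon/2$ to the total length above, a contradiction. □

**Theorem 4.4.** *Let $M$ be symmetric and $\mathcal K$-copositive, and suppose that $m=1$ or $\mathcal K$ is polyhedral. Fix any regular splitting $(B,C)$, for example the parallel one. The following are equivalent:*

(a) *problem (1.2) has an optimal solution;*

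(b) *condition* (H) *holds;*

(c) *every run of Algorithm 2.1 converges to a solution of (1.1);*

(d) *every run with $(B_k,C_k)\equiv(B,C)$ and strictly decreasing $\delta_k$ is bounded.*

*Proof.* Lemma 4.2 gives (a)⇒(b), and (c)⇒(d) is trivial.

*(d)⇒(a).* The function $f$ takes finitely many values on the solution set of (1.1). Otherwise these values would contain an interval, and a semialgebraic curve of solutions with $f(z(t))=t$ would contradict (3.2). If (a) fails, we can therefore choose $z^0\in\mathcal K$ and $\delta_0>0$ with $E_0$ below all these values. By Lemma 2.1, a run with this start has no accumulation point, so (d) fails.

*(b)⇒(c).* Suppose that a run does not converge, and let $\Omega$ be its set of accumulation points. The run is bounded and $d^k\to0$, so $\Omega$ is compact and connected. It has more than one point, so it is infinite and has no isolated points. By Theorem 3.4, $\Omega$ consists of solutions, and both $f$ and the norm are constant on it. In particular, $0\notin\Omega$.

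*Step 1: faces.* Let $\bar z\in\Omega$, and take the subsequence from Lemma 4.3. Suppose that infinitely many of its points $z^{k+1}$ lie in the relative interior of one face $\mathcal F$. Passing to the limit in (4.1) gives $M_{\mathcal F}\bar z+P_{\mathcal F}q=0$, and hence

$$
P_{\mathcal F}v^{k+1}=M_{\mathcal F}(z^{k+1}-\bar z).
$$

Dividing by $\delta_k$ and passing to the limit shows that $\bar z=P_{\mathcal F}\bar z$ lies in the range of $M_{\mathcal F}$. Thus $\bar z=-M_{\mathcal F}^+P_{\mathcal F}q$.

If $\mathcal K$ is polyhedral, this makes $\Omega$ finite, a contradiction. From now on let $m=1$. Taking $\mathcal F=\mathcal K$ shows that $\Omega$ contains at most one interior point of $\mathcal K$. Such a point would be isolated, so $\Omega$ lies on the boundary.

*Step 2: a common multiplier.* Let $z,z'\in\Omega$ be distinct, with multipliers $\mu,\mu'$ in (4.2) for $v=0$. Then

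$$
0=f(z')-f(z)=\tfrac12(\mu Jz+\mu'Jz')^T(z'-z)=\tfrac12(\mu-\mu')z^TJz'.
$$

Distinct boundary points of equal norm satisfy $z^TJz'>0$, so $\mu=\mu'$.

Put $A=M-\mu J$, and let $P$ be the orthogonal projector onto $N=\ker A$. Then $Az+q=0$ on $\Omega$. Consequently,

$$
Pq=0,\qquad z=-A^+q+Pz\quad(z\in\Omega). \tag{4.4}
$$

For large $k$, let $\mu_k$ be the multiplier of $(z^k,v^k)$ in (4.2), so that

$$
v^k=Az^k+q-(\mu_k-\mu)Jz^k. \tag{4.5}
$$

Thus $Pv^k$ is a multiple of $PJz^k$. By Lemma 4.3, $P\bar z$ and $PJ\bar z$ are linearly dependent for each $\bar z\in\Omega$. Since $PJ\bar z=2(e^T\bar z)Pe-P\bar z$ and $e^T\bar z>0$, so are $P\bar z$ and $Pe$. If $Pe\ne0$, then (4.4) places $\Omega$ in the intersection of a line and a sphere, which is impossible. Hence $Pe=0$ and $PJ=-P$.

*Step 3: reduction to a nondegenerate quadratic.* From (4.5) we get

$$
PC_kd^k=(\mu_{k+1}-\mu+\delta_k)Pz^{k+1}.
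$$

By (4.4), $\|Pz\|$ is constant on $\Omega$, and it is positive because $\Omega$ is not a singleton. Therefore, for all large $k$,

$$
\mu_{k+1}-\mu+\delta_k=O(\|d^k\|). \tag{4.6}
$$

If $\mu=0$, this gives $\delta_k=O(\|d^k\|)$, contrary to Lemma 4.3. Thus $\mu_k\to\mu>0$, and $(z^k)^TJz^k=0$ for large $k$.

Let $A_\delta=A+\delta(I+J)=A+2\delta ee^T$. On the boundary of $\mathcal K$ we have $f_\delta(z)=\frac12z^TA_\delta z+q^Tz$. The symmetric matrix $A_\delta$ vanishes on $N$. For small $\delta\ge0$, its restriction to $N^\perp$ has a uniformly bounded inverse. Let $x(\delta)\in N^\perp$ solve $A_\delta x+q=0$. This point is Lipschitz in $\delta$ near zero. Set

$$
x^k=(I-P)z^k,\qquad Q_\delta(x)=\tfrac12(x-x(\delta))^TA_\delta(x-x(\delta)),\qquad U_k=Q_{\delta_k}(x^k).
$$

By (4.5) and (4.6),

$$
A_{\delta_k}(x^{k+1}-x(\delta_k))=C_kd^k+(\mu_{k+1}-\mu+\delta_k)Jz^{k+1}=O(\|d^k\|).
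$$

Hence both $x^{k+1}-x(\delta_k)$ and $x^k-x(\delta_k)$ are $O(\|d^k\|)$.

For large $k$, the difference $f_\delta(z^k)-Q_\delta(x^k)$ depends only on $\delta$. So (2.4) gives $Q_{\delta_k}(x^{k+1})\le U_k-\sigma\|d^k\|^2$. With $a_k=\delta_k-\delta_{k+1}$, we also have

$$
U_{k+1}-Q_{\delta_k}(x^{k+1})=O(a_k\|d^k\|+a_k^2).
$$

Consequently, there are $L>0$ and $k_1$ such that

$$
|U_k|\le L\|d^k\|^2,\qquad \frac\sigma2\|d^k\|^2\le U_k-U_{k+1}+La_k^2\qquad(k\ge k_1). \tag{4.7}
$$

*Step 4: finite length.* Choose $\zeta\in(0,1)$ with $L(\zeta^{-1}-1)\le\sigma/4$. Fix $i\ge k_1$ and put $\pi_k=\zeta^{|k-i|}$. Then $|\pi_k-\pi_{k-1}|\le(\zeta^{-1}-1)\pi_k$. The sequences $U_k$ and $d^k$ are bounded, so we may sum by parts. The first inequality in (4.7) gives

$$
\sum_{k\ge k_1}\pi_k(U_k-U_{k+1})\le\pi_{k_1}|U_{k_1}|+\frac\sigma4\sum_{k\ge k_1}\pi_k\|d^k\|^2.
$$

Combining this with the second inequality in (4.7), we obtain

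$$
\frac\sigma4\|d^i\|^2\le\frac\sigma4\sum_{k\ge k_1}\pi_k\|d^k\|^2\le\zeta^{i-k_1}|U_{k_1}|+L\sum_{k\ge k_1}\zeta^{|k-i|}a_k^2.
$$

Taking square roots gives

$$
\frac{\sqrt\sigma}2\|d^i\|\le\zeta^{(i-k_1)/2}|U_{k_1}|^{1/2}+\sqrt L\sum_{k\ge k_1}\zeta^{|k-i|/2}a_k.
$$

Since $\sum a_k=\delta_0$, the right side is summable over $i$. The run therefore converges, a contradiction. □

## 5 Examples

The first example shows that (H) is strictly weaker than each condition in Proposition 4.1.

**Example 5.1.** Let $\mathcal K=\mathcal K^3$, $M=\operatorname{diag}(2,-2,0)$ and $q=(0,0,-2)^T$. Then

$$
f(z)=(z_1^2-z_2^2-z_3^2)+(z_3-1)^2-1.
$$

The matrix $M$ is indefinite and $\mathcal K$-copositive. The minimizers form the unbounded curve $z_3=1$, $z_1=(1+z_2^2)^{1/2}$. By Theorem 4.4, (H) holds and every run converges.

Condition (1.3) fails at $(1,1,0)$. Condition (b) of Proposition 4.1 fails as well. If $0\ne\bar z\in\mathcal K$, then $(z-\bar z)^T(Mz+q)\to-\infty$ along one of the rays through $(1,\pm1,0)$. If $\bar z=0$, this expression equals $-1/2$ at all boundary points with $z_3=1/2$.

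The next result shows that Theorem 4.4 extends to no other product of second-order cones.

**Theorem 5.2.** *Suppose that $m\ge2$ and some $n_i\ge3$. Then there are a symmetric $\mathcal K$-copositive matrix $M$ and a vector $q$ such that (1.2) has an optimal solution and the following holds. For every $\sigma>0$ there are $z^0\in\mathcal K$ and $\bar\delta>0$ such that $\|z^k\|\to\infty$ for every run from $z^0$ that has $\delta_0\le\bar\delta$ and satisfies (2.1) with this $\sigma$.*

*Proof.* We may assume that $n_1\ge3$. Let $x=(x_1,\dots,x_{n_1})$ be the first block of $z$, let $s$ be the first coordinate of the second block, and put $y=x_1-x_2$. Define $M$ and $q$ by

$$
f(z)+2=(x_3-1)^2+(y+s-1)^2+ys.
$$

Since $y,s\ge0$ on $\mathcal K$, we have $f\ge-2$ there, so $M$ is $\mathcal K$-copositive. Equality holds when $x=(1,0,1,0,\dots,0)$ and the other blocks vanish.

No solution of (1.1) has $s\ge1/2$. Indeed, the first two blocks of $\nabla f$ are

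$$
(a,-a,2(x_3-1),0,\dots,0)\quad\text{and}\quad(a',0,\dots,0),
$$

where $a=2(y+s-1)+s$ and $a'=2(y+s-1)+y$. At a solution the first block lies in $\mathcal K^{n_1}$, which forces $x_3=1$ and hence $y>0$. Complementarity gives $ay=a's=0$. Thus either $s=0$, or $a=a'=0$ and $s=2/5$.

Moreover, no $z\in\mathcal K$ with $f(z)+2<1/16$ has $s\in[1/4,1/2]$. Such a point would satisfy $y+s>3/4$, hence $y>1/4$ and $ys>1/16$.

Now let $z^0$ have first block $\big(\frac{t+1/t}2,\frac{t-1/t}2,1,0,\dots,0\big)$, second block $(1,0,\dots,0)$, and all other blocks zero. For $t>0$ we have $z^0\in\mathcal K$ and $f(z^0)+2=t^{-1}+t^{-2}$. Choose $t$ large and then $\bar\delta$ small, so that

$$
f_{\bar\delta}(z^0)+2<\min\{1,\sigma\}/16.
$$

By Lemma 2.1, each run in the statement satisfies $f(z^k)+2<1/16$ and $\|d^k\|<1/4$ for all $k$. Its coordinate $s$ starts at $1$ and can neither enter nor jump over $[1/4,1/2]$, so it stays above $1/2$. An accumulation point would be a solution with $s\ge1/2$. Hence there is none, and $\|z^k\|\to\infty$. □

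## 6 Conclusions

For symmetric copositive problems, the coercivity hypothesis of [14, Theorem 3.2] can be replaced by (H). No weaker condition on the data gives boundedness for the whole class in Algorithm 2.1. For single and polyhedral cones, (H) reduces to attainment of the minimum in (1.2) and gives convergence of the whole sequence. On all other products of second-order cones, attainment is insufficient.

Two questions remain unanswered here for those other cones. We have not shown that (H) is necessary for one prescribed splitting. Also, when $\sum\delta_k=\infty$, we have proved convergence of the norms and the objective values under (H), but not of the iterates themselves.
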